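# THE IMPLICIT TIME STEP FOR THE CAHN-HILLIARD VARIATIONAL INEQUALITY IS CLS-COMPLETE BEYOND THE CONVEXITY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** One implicit Euler step for the Cahn-Hilliard variational inequality, discretized by linear finite elements with mass lumping, is a convex problem if $\tau\le4\gamma\varepsilon^3$. We show that in two space dimensions its worst-case complexity changes exactly at the constant 4. For $\tau=\kappa\gamma\varepsilon^3$ with any rational $\kappa>4$, computing any exact solution of the scheme is complete for the class CLS, and computing an energy minimizing solution is NP-hard. This holds for suitable, arbitrarily small, fixed ratios $h/\varepsilon$ on uniform triangulations of a square with one additional triangle. The triangle can be omitted if the previous time level may violate the constraint slightly at one node. The proof shows that every quadratic form can be approximated, after diagonal scaling, by a Schur complement of the discrete Cahn-Hilliard operator. As a consequence, beyond the bound the primal-dual active set method can cycle even if the solution is unique and its parameter is arbitrarily large.

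**Mathematics Subject Classification.** 35K85, 65M60, 65Y20, 68Q17, 90C20, 90C33.

**Keywords and phrases.** Cahn-Hilliard equation, double obstacle potential, implicit time discretization, active set methods, computational complexity.

## 1. Introduction

The Cahn-Hilliard model [7] describes how a binary mixture separates into two phases. With the double obstacle potential of Blowey and Elliott [4] it becomes a variational inequality of fourth order. Every time step of a simulation then requires the solution of a large complementarity system with saddle point structure.

Available solvers include nonsmooth Newton methods [13], multigrid methods [1], preconditioned Newton methods for a regularized problem [6] and the primal-dual active set method of Blank, Butz and Garcke [3]. If the concave part of the potential is treated explicitly, each step is convex, and mesh-uniform linear convergence has been obtained for solvers of such splitting schemes [15]. However, the splitting distorts the time scale [3,19]. The implicit scheme is more accurate, but its analysis requires $\tau<4\gamma\varepsilon^3$, see [5] and [3, Lemma 2.1, Remark 4.3]. The experiments in [3] led its authors to regard this restriction as more severe than necessary. One would therefore like to know whether some solver is guaranteed to be efficient for larger steps.

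In this paper we show that there is none, unless every problem in the class CLS can be solved in polynomial time. This class [10] equals PPAD ∩ PLS [11]. It contains the computation of stationary points of general smooth functions on polytopes to high accuracy, and it is known to be hard under cryptographic assumptions [14]. Our result applies as soon as the constant 4 is exceeded, and the solver is allowed to return any solution of the scheme.

The closest earlier result is due to Fearnley, Goldberg, Hollender and Savani [12], who proved CLS-completeness for Karush-Kuhn-Tucker (KKT) points of general box constrained quadratic programs. There, as in Barahona's work on planar spin glasses [2], the couplings are part of the input. Here the operator has fixed constant coefficients and a nonlocal part, and the instance must be encoded in the previous time level. Related ideas occur in quantum complexity. Schuch and Verstraete [23] encode instances in local fields, and our Lemma 5.1 is a classical version of the subdivision and crossing gadgets of Oliveira and Terhal [21]. Completeness results for structured linear systems are due to Kyng and Zhang [17]. The growth of active set iteration counts under mesh refinement is studied in [22]. We know of no earlier hardness result for a time step of a phase field model.

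The idea is that the previous time level can prescribe the inactive set. Beyond the convexity bound there are finite inactive sets with a mode of zero energy. Isolated inactive nodes screen the chemical potential, and we use them to connect and tune copies of this mode. Section 2 formulates the step as a quadratic program. We construct the critical set in Section 3 and the screening in Section 4. In Section 5 we realize arbitrary quadratic forms, and Section 6 contains the hardness proofs.

We now state the result. Let $\Omega\subset\mathbb R^2$ be a triangulated polygon, $S_h$ the space of continuous piecewise linear functions and $(\cdot,\cdot)_h$ the lumped inner product. Given $u_h^{n-1}\in S_h$ with mean value in $(-1,1)$, the implicit scheme [3, (4.1)–(4.4)] asks for $u_h,w_h,\mu_h\in S_h$ with

$$\tfrac1\tau(u_h-u_h^{n-1},\chi)_h+(\nabla w_h,\nabla\chi)=0\qquad\forall\,\chi\in S_h,\tag{1.1}$$

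$$(w_h,\chi)_h=\gamma\varepsilon(\nabla u_h,\nabla\chi)+\tfrac1\varepsilon(\mu_h-u_h,\chi)_h\qquad\forall\,\chi\in S_h,\tag{1.2}$$

$$|u_h|\le1,\quad\mu_h\in\partial I_{[-1,1]}(u_h)\qquad\text{at every node}.\tag{1.3}$$

These are the KKT conditions of

$$\min\Big\{\tfrac{\gamma\varepsilon}2\|\nabla u\|^2-\tfrac1{2\varepsilon}(u,u)_h+\tfrac1{2\tau}\|u-u_h^{n-1}\|_{-1,h}^2\ :\ u\in S_h,\ |u|\le1,\ (u-u_h^{n-1},1)_h=0\Big\},\tag{1.4}$$

where $\|\cdot\|_{-1,h}$ is the discrete $H^{-1}$-norm.

For fixed $\kappa$ we consider two problems. Their input consists of $\gamma$, $\varepsilon$, the triangulation and a datum with $|u_h^{n-1}|\le1$, all given by rational numbers in binary. The time step is $\tau=\kappa\gamma\varepsilon^3$.

- STEP($\kappa$): compute a solution of (1.1)–(1.3).
- MIN($\kappa$): compute a global minimizer of (1.4).

Let $\mathcal T_N$ be the uniform triangulation of $(0,1)^2$ by right triangles with legs $h=1/N$ and parallel hypotenuses. Let $\mathcal T_N^r$ be obtained by attaching the triangle with vertices $o=(0,0)$, $o'=(0,h)$ and $o''=(-rh,0)$.

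**Theorem 1.1.** *Let $\kappa>0$ be rational.*

(i) *If $\kappa\le4$, then* STEP($\kappa$) *and* MIN($\kappa$) *can be solved in polynomial time.*

(ii) *If $\kappa>4$, then* STEP($\kappa$) *is CLS-complete and* MIN($\kappa$) *is NP-hard.*

(iii) *Let $\kappa>4$ and fix a rational $\gamma>0$. There are arbitrarily small rational values of $h/\varepsilon$, and for each of them an integer $r$, such that* (ii) *remains true with this fixed ratio on the meshes $\mathcal T_N^r$. It also remains true on the meshes $\mathcal T_N$, if $u_h^{n-1}$ may lie below $-1$ at the single node $o$, by at most a prescribed positive amount.*

We call $(u_h,w_h,\mu_h)$ a *$\delta$-solution* if (1.3) holds and the residuals of (1.1), (1.2), tested with the nodal basis, are at most $\delta$.

**Corollary 1.2.** *Let $\kappa>4$ be rational. Unless all problems in CLS are solvable in polynomial time, no algorithm computes $\delta$-solutions in time polynomial in the input length and $\log(1/\delta)$. This holds also under the restrictions of Theorem 1.1* (iii).

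## 2. The time step as a quadratic optimization problem

Let $K$ be the stiffness matrix and $h^2M$ the lumped mass matrix, with diagonal entries $h^2M_x$. We set

$$\theta=\frac{h^2}{\gamma\varepsilon^2},\qquad s=\frac{h^4}{\gamma\varepsilon\tau}=\frac{\theta^2}\kappa .$$

A nodal vector $\xi$ is *neutral* if $\mathbf 1^TM\xi=0$. Up to the factor $\gamma\varepsilon$, the Hessian of (1.4) on neutral vectors is

$$\mathcal A(\xi)=\xi^T(K-\theta M)\xi+s\,(M\xi)^TK^+(M\xi),\tag{2.1}$$

where $K^+$ is the pseudoinverse. We use the same letter for a symmetric matrix and for its quadratic and bilinear forms.

**Lemma 2.1.** *Theorem 1.1* (i) *holds.*

*Proof.* For neutral $\xi$ the inequalities of Cauchy-Schwarz and Young give
$$\theta\,\xi^TM\xi\le\xi^TK\xi+\tfrac{\theta^2}4(M\xi)^TK^+(M\xi).$$
Hence (1.4) is convex if $\kappa\le4$, as in [3,5]. Convex quadratic programs can be solved exactly in polynomial time [16], and the multipliers follow by linear programming. □

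A *$\delta$-KKT point* of a function $g$ on $[0,1]^\nu$ is a point with $\partial_ig\le\delta$ whenever $x_i>0$ and $\partial_ig\ge-\delta$ whenever $x_i<1$. We use two known results.

- Computing an exact KKT point of a rational quadratic polynomial on $[0,1]^\nu$ is CLS-complete [12].
- For a quadratic polynomial on a bounded rational polytope, computing a KKT point with exact complementarity and a residual bound given in binary is in CLS [11].

**Lemma 2.2.** *There is a polynomial $\pi$ such that, if $\log(1/\delta)\ge\pi(\text{input length})$, an exact solution can be computed from a $\delta$-solution in polynomial time. The same holds for $\delta$-KKT points of quadratic polynomials.*

*Proof.* Fix the variables that lie on a bound and keep the sign conditions on their multipliers. Let the other variables range over their closed intervals, with zero multipliers. Minimizing the residual is then a linear program of polynomial size. Its optimal value is a rational number of polynomial length and is at most $\delta$. Hence it is zero. □

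It follows that STEP($\kappa$) is in CLS, and that Theorem 1.1 implies Corollary 1.2. From now on $\kappa>4$.

We identify the nodes of $\mathcal T_N$ with $\{0,\dots,N\}^2$. Then $K$ is the graph Laplacian of the grid, with weight 1 on interior edges and $\frac12$ on boundary edges. We have $M_x\ge\frac16$ everywhere. At interior nodes $M_x=1$, and $K$ is the five point operator
$$\Lambda\xi(x)=4\xi(x)-\sum_{|y-x|=1}\xi(y).$$
The additional triangle adds $r/2$ to the weight of $oo'$, creates an edge $oo''$ of weight $1/(2r)$, and adds $r/6$ to the masses of its three vertices. We write $K_\square$ for the graph Laplacian without the node $o''$.

We will repeatedly eliminate variables. Let $A$ be a quadratic form and $T$ a set of coordinates whose values can be prescribed freely. We call $A$ *reducible to $T$* if it is positive definite on the vectors that vanish on $T$. Each $x\in\mathbb R^T$ then has a unique extension $Xx$ minimizing $A$. The *reduced form* $S(x)=A(Xx)$ is the Schur complement, and

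$$A(\xi)=S(\xi|_T)+A(\xi-X\xi|_T).\tag{2.2}$$

Reductions can be carried out in stages.

**Lemma 2.3.** *Let $A\ge\lambda_0>0$ on the vectors that vanish on $T$, and let $\|P\|\le\lambda_0/2$. Then $A+P$ is reducible to $T$, and its reduced form $S'$ satisfies*
$$\|S'-S-X^TPX\|\le2\|P\|^2\|X\|^2/\lambda_0,\qquad\|S'-S\|\le2\|P\|\,\|X\|^2 .$$

*Proof.* For $y|_T=0$ we have
$$(A+P)(Xx+y)=S(x)+P(Xx)+2P(Xx,y)+(A+P)(y).$$
The minimum over $y$ of the last two terms lies between $-2\|P\|^2|Xx|^2/\lambda_0$ and $0$. □

## 3. A critical inactive set

In this section we work on $\mathbb Z^2$, where neutral means $\sum\xi=0$. Let $a\ge0$ be the potential kernel, normalized by $a(0)=0$ and $\Lambda a=-\delta_0$. It satisfies $a(x)=\frac1{2\pi}\log|x|+O(1)$ for $x\neq0$, see [18, Chap. 4]. For finitely supported $\xi$ we define

$$A_\theta(\xi)=\xi^T(\Lambda-\theta)\xi-s\sum_{x,y}a(x-y)\xi(x)\xi(y),\qquad s=\theta^2/\kappa .$$

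By Fourier transformation, $-\sum a(x-y)\xi(x)\xi(y)\ge0$ for neutral $\xi$. With forward differences $\partial_1,\partial_2$ we have

$$A_\theta(\partial_1\psi)+A_\theta(\partial_2\psi)=\psi^TL\psi,\qquad L:=\Lambda^2-\theta\Lambda+s .\tag{3.1}$$

For a finite set $F$, let $\theta_*(F)$ be the least $\theta>0$ at which $A_\theta$ is not positive definite on the neutral vectors supported in $F$. For $0\le\theta<\theta_*(F)$ let

$$e_F(\theta)=\min\Big\{A_\theta(\xi):\ \operatorname{supp}\xi\subset F,\ \sum\xi=1\Big\}.$$

This is a rational function of $\theta$, and it is bounded above.

**Lemma 3.1.** *Let $\theta_0\in(0,1)$. There is a set $F\ni0$ with $\theta_*(F)<\theta_0$ and $e_F(\theta)\to-\infty$ as $\theta\uparrow\theta_*(F)$. It is either a rectangle, or a rectangle together with one point at distance at least three from it.*

*Proof.* Since $\kappa>4$, the polynomial $\lambda^2-\theta\lambda+s$ is negative at the point $\lambda=\theta/2$ of the spectrum $[0,8]$ of $\Lambda$. By (3.1), every large rectangle $F_0\ni0$ has $\theta_*:=\theta_*(F_0)<\theta_0$. If $e_{F_0}\to-\infty$ we are done. Otherwise $e_{F_0}$ is bounded on $[0,\theta_*)$.

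At the critical parameter of any set $F\ni0$ there is a *null vector*. By this we mean a neutral $\xi\ne0$ on $F$ which is $A$-orthogonal to all neutral vectors on $F$. Testing with $\delta_0+t\xi$ shows that

$$A_{\theta_*(F)}(\xi,\delta_0)\ne0\quad\Longrightarrow\quad e_F\to-\infty .\tag{3.2}$$

Let $\xi$ be a null vector of $F_0$ and put $\varphi=-a*\xi$, so that $\Lambda\varphi=\xi$. By (3.2), $\xi$ is $A_{\theta_*}$-orthogonal to all vectors on $F_0$. This means $L\varphi=0$ on $F_0$.

We claim that $\varphi$ has infinite support. Suppose not. At a rightmost point $x$ of the support we have $\xi(x+(1,0))=-\varphi(x)\ne0$, and likewise in the other three directions. So the support avoids the sides of $F_0$ and lies inside it. Consider the largest $k$ for which the diagonal $x^1+x^2=k$ meets the support. For each support point $x$ on this diagonal we have $x+(1,1)\in F_0$, and therefore
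$$0=L\varphi(x+(1,1))=\varphi(x+(1,-1))+2\varphi(x)+\varphi(x-(1,-1)).$$
Multiplying by $\varphi(x)$ and summing along the diagonal gives $\sum\big(\varphi(x)+\varphi(x+(1,-1))\big)^2=0$. This is impossible for a nonzero sequence of finite support.

We can thus choose $y$ arbitrarily far away with $\varphi(y)\ne0$. Put $F=F_0\cup\{y\}$. Since $A_{\theta_*}(\xi)=0$ and $A_{\theta_*}(\xi,\delta_y-\delta_0)=s\varphi(y)\ne0$, we have $\theta':=\theta_*(F)<\theta_*$. Moreover, $\theta'$ is at least the first Dirichlet eigenvalue of $\Lambda$ on $F_0$. So $s(\theta')$ is bounded below independently of $y$.

Write $A=A_{\theta'}$. A null vector of $F$ cannot vanish at $y$. We normalize it as $\xi'=\delta_y-\delta_0-\eta$ with $\eta$ neutral on $F_0$. Then
$$A(\eta)=A(\delta_y-\delta_0)=2s\,a(y)+O(1).$$
Since $A(\delta_0+t\eta)\ge e_{F_0}(\theta')$ for all $t$, we also have $A(\eta,\delta_0)^2\le CA(\eta)$. Consequently
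$$A(\xi',\delta_0)=-s\,a(y)+O\big(a(y)^{1/2}\big),$$
which is nonzero for large $|y|$. Now (3.2) applies to $F$. □

We put $v=s/(4-\theta)$ and choose $\theta_0$ so small that the following holds for $\theta<\theta_0$ and some $R_0$:

**(H)** If $\varphi>0$ solves $(\Lambda+V)\varphi=0$ within distance $R_0$ of $x$, and $0\le V\le v$, then $\varphi(y)\ge0.9\,\varphi(x)$ for $|y-x|\le6$.

This is possible by compactness. Values at adjacent nodes differ at most by the factor $4+v$. A sequence of normalized counterexamples with $v\to0$ and $R_0\to\infty$ would therefore have a subsequence converging to a nonconstant positive harmonic function on $\mathbb Z^2$. This contradicts Liouville's theorem.

We fix $F$ and $\theta_*=\theta_*(F)$ from Lemma 3.1, and a corner $p$ of the rectangle. Let $\xi_\theta$ be the minimizer in the definition of $e_F$, and set
$$t_\theta=-e_F(\theta)/s,\qquad\sigma=\theta_*-\theta .$$
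Let $F^\circ$ be the set of nodes of $F$ whose four neighbours lie in $F$.

**Lemma 3.2.** (i) *There is $C$ such that for small $\sigma>0$ we have $A_\theta\ge\sigma^C$ on the neutral vectors on $F$, and*
$$(C\sigma)^{-1}\le t_\theta\le\sigma^{-C},\qquad|\xi_\theta|\le\sigma^{-C},\qquad|\xi_\theta(p)|\ge\sigma^C .$$

(ii) *For rational $\theta\in(0,\theta_*)$ there is a rational vector $z_F\ge0$, supported in $F^\circ$, with $Lz_F\ge1$ on $F^\circ$.*

*Proof.* (i) The determinant of $A_\theta$ on the neutral vectors is a nonzero polynomial in $\theta$. The functions $t_\theta$ and $\xi_\theta$ are rational, and $t_\theta$ has a pole at $\theta_*$. At $\theta=0$ the minimizer is a positive multiple of $(\Lambda|_F)^{-1}\mathbf 1>0$. Hence $\xi_\theta(p)$ does not vanish identically.

(ii) By (3.1), $L$ is positive definite on $F^\circ$. Take the minimizer of $\frac12z^TLz-\sum z$ among the nonnegative vectors on $F^\circ$. □

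## 4. Screening of the chemical potential

Let $\ell$ be a large even integer and $N$ a multiple of $\ell$. Choose an even integer $W$ with $|W-\exp(\sigma^{-1/2})|\le1$. Choose an even integer $R$ with $\log R\le Ct_\theta$ and $a(x)\ge t_\theta+1$ for $|x|_\infty\ge R$. For small $\sigma$ we have $R>W$. Define $\alpha>0$ by
$$\cosh\alpha=2-\cos\frac\pi{2W}.$$

The interior nodes in $\ell\mathbb Z^2$ are called *junctions*. The *channels* consist of the nodes at $|\cdot|_\infty$-distance less than $W$ from a segment joining two adjacent junctions. Let $B_0$ be the set of interior nodes outside the channels with two even coordinates.

We select some junctions $x_i$ at distance at least $2\ell$ from the boundary and call them *centres*. We put
$$F_i=x_i+F,\qquad p_i=x_i+p,\qquad d_{ij}=|x_i-x_j|/\ell,\qquad U_i=\{x:|x-x_i|_\infty<W\}.$$
The sets $F_i$ are called *islands*.

For each $i$, list the nodes of $B_0$ with $|x-x_i|_\infty\le R$ in order of increasing $|x-x_i|_\infty$. A *screen* $B$ is obtained from $B_0$ by the following deletions for each $i$.

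1. Delete an initial part of the list.
2. If the list is not exhausted, let $y_{i,1}$ be its next node and $e_i\in\{\pm1\}^2$ the sign vector of $y_{i,1}-x_i$. Delete any of the nodes $y_{i,k}=y_{i,1}+2(k-1)e_i$ with $1\le k\le\sqrt\alpha\,\ell$.

These deletions take place in the *$i$-th cell* $\{|x-x_i|_\infty\le3\sqrt\alpha\,\ell\}$.

Our inactive set will be $\mathcal I=B\cup\bigcup_iF_i$, together with $o''$ if this node is present. The form $\mathcal A$ on neutral vectors supported in $\mathcal I$ is reducible to the islands, with reduced form

$$\mathbf A(\xi)=\xi^T(\Lambda-\theta)\xi+s\,\xi^TG\xi,\qquad G=(K_\square+v_o\delta_o\delta_o^T+v1_B)^{-1}.\tag{4.1}$$

Here $v_o\ge0$, and $1_B$ is the diagonal indicator matrix of $B$.

To see this on $\mathcal T_N$, where $v_o=0$, write the nonlocal term in (2.1) as $s\sup_\varphi(2\xi^T\varphi-\varphi^TK\varphi)$. This supremum is infinite unless $\xi$ is neutral. No node $x\in B$ is adjacent to another node of $\mathcal I$. Exchanging the minimum over $\xi(x)$ with the supremum therefore produces the term
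$$\min_t\big((4-\theta)t^2+2st\varphi(x)\big)=-sv\,\varphi(x)^2 .$$
On $\mathcal T_N^r$, a mass $t$ at $o''$ acts as a mass $t$ at $o$ with the additional energy $\big(2rs+\frac6r(\frac3{r^2}-\theta)\big)t^2$. This coefficient is positive for large $r$, and the same computation gives $v_o>0$.

The matrix $G$ is the inverse of an irreducible M-matrix and has positive entries. All estimates in this section are uniform in $r$ and $v_o$. Once $\sigma$ is fixed, the constants $c,C>0$ may depend on it. They never depend on $\ell$, $N$, the centres or the screen.

**Lemma 4.1.** *There is $c_0\in(0,1]$, independent of $\sigma$, with the following property. Let $\beta\in(0,1)$, let $\sigma$ be small enough, and then let $\ell$ be large enough. For every screen:*

(i) *$G(x,y)\le Ce^{-(1-\beta)\alpha\ell d_{ij}}$ for $x$ in the $i$-th cell and $y$ in the $j$-th cell;*

(ii) *$G(x_i,x_j)\ge ce^{-\alpha\ell d_{ij}}$ if $x_i$ and $x_j$ lie on a common grid line;*

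(iii) *$c\,5^{-4k}\le G(x_i,y_{i,k})\le Ce^{-c_0k}$.*

*Proof.* (i) We use exponential weights in the manner of Combes and Thomas [8]. Put $\mathcal E(\varphi)=\varphi^TG^{-1}\varphi$. Every node is within distance $CR$ of $B$, so $|\varphi|^2\le C\mathcal E(\varphi)$. This settles the case $i=j$.

Let $O$ be the set of nodes at $|\cdot|_\infty$-distance more than $R+4$ from all junctions. We claim that

$$\sum_O\varphi^2\le(1+o(1))\,\alpha^{-2}\mathcal E(\varphi)\qquad\text{as }\sigma\to0 .\tag{4.2}$$

A node of $O$ outside the channels is within an absolutely bounded distance of $B$. These nodes therefore contribute at most $C_1\mathcal E(\varphi)$, with $C_1$ independent of $\sigma$.

The other nodes of $O$ lie on edge-disjoint cross sections of the channels. Each has length $2W$, and its end points are nodes of the first kind. On a cross section, split $\varphi$ into its affine interpolant and a function vanishing at the ends. The latter has no larger Dirichlet energy than $\varphi$, and the first Dirichlet eigenvalue is $\lambda_W=2-2\cos\frac\pi{2W}$. These nodes thus contribute at most
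$$\big(\lambda_W^{-1/2}+O(\sqrt W)\big)^2\mathcal E(\varphi).$$
Since $\lambda_W=(1+o(1))\alpha^2$, this proves (4.2).

Let $\chi:\mathbb Z\to\mathbb Z$ be constant within distance $R+5$ of each multiple of $\ell$, and let it have increments 1 elsewhere. For a unit vector $e$ put
$$\psi(x)=(1-\beta/2)\,\alpha\,e\cdot(\chi(x^1),\chi(x^2)).$$
With the edge weights $k_{xy}$ we have
$$(e^\psi\varphi)^TG^{-1}(e^{-\psi}\varphi)=\mathcal E(\varphi)-2\sum_{\text{edges }xy}k_{xy}\big(\cosh(\psi(x)-\psi(y))-1\big)\varphi(x)\varphi(y).$$
Only edges with both ends in $O$ contribute, and $oo'$ does not. The subtracted term is therefore at most $(1-\beta/2)^2(1+o(1))\alpha^2\sum_O\varphi^2$.

By (4.2) the whole expression is at least $\frac\beta2\mathcal E(\varphi)\ge c|\varphi|^2$. Hence $\|e^\psi Ge^{-\psi}\|\le C$, and so $G(x,y)\le Ce^{\psi(y)-\psi(x)}$. Taking $e$ in the direction of $x_i-x_j$ gives
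$$\psi(x)-\psi(y)\ge(1-\beta/2)\,\alpha\big(d_{ij}(\ell-2R-10)-9\sqrt\alpha\,\ell\big)\ge(1-\beta)\alpha\ell d_{ij}.$$

(ii) Use coordinates with $x_i=0$ and $x_j=(b-1,0)$. The function
$$\frac{\sinh(\alpha(b-x^1))}{\sinh(\alpha b)}\cos\frac{\pi x^2}{2W}$$
is discrete harmonic in $\{0<x^1<b,\ |x^2|<W\}$, and so is $G(x_i,\cdot)$. It vanishes on three sides of this rectangle. On the side $x^1=0$ it is at most $CG(x_i,\cdot)$, because $G(x_i,x_i)\ge\frac14$ and values of $G(x_i,\cdot)$ at adjacent interior nodes differ at most by the factor 5. The maximum principle gives the claim.

(iii) The lower bound follows from the same factor 5, since consecutive nodes $y_{i,k}$ are four edges apart.

For the upper bound, consider the square $|x-y_{i,k}|_\infty<2(k-1)$. All its nodes with even coordinates belong to $B$, except possibly those on the diagonal through $y_{i,k}$. In this square $G(x_i,\cdot)\le C$ is harmonic for the random walk that is killed with probability $v/(4+v)$ at each visit to $B$. Until the walk is close to the boundary of the square, it visits $B$ within any four steps with probability at least $4^{-4}$. Starting at $y_{i,k}$, it therefore leaves the square alive with probability at most $Ce^{-c_0k}$. The rate $c_0$ depends only on a lower bound for $v$. □

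Let $A_i$ be the restriction of $\mathbf A$ to $F_i$. We define
$$f_i=\min\Big\{A_i(\xi):\sum\xi=1\Big\},\qquad\varphi_i=G\xi_i,\qquad J_{ij}=s\,\xi_i^TG\xi_j\quad(i\ne j),$$
where $\xi_i$ is the minimizer. The next lemma shows that these objects exist. It also shows that an island acts at a distance like a positive point mass, although $\xi_i$ may change sign.

**Lemma 4.2.** *For small $\sigma$ and every screen, $A_i\ge c$ on neutral vectors, $|\xi_i|\le C$, and*
$$\frac{\xi_i(p_i)}{\xi_\theta(p)}\in[\tfrac12,2],\qquad\frac{\varphi_i(y)}{G(x_i,y)}\in[0.99,1.01]\quad(y\notin U_i),\qquad\frac{J_{ij}}{sG(x_i,x_j)}\in[\tfrac12,2].$$
*If nothing is deleted in the $i$-th cell, then $f_i\le-s/2$. If its whole list is deleted, then $f_i\ge s/2$.*

*Proof.* In this proof the constants are independent of $\sigma$. Put $t=G(x_i,x_i)$. For any $y\in B$, the number $t$ is at most $1/v$ plus the effective resistance between $x_i$ and $y$. The resistance between opposite corners of a $k\times k$ grid is $O(\log k)$, see [20, Chap. 9]. Hence $t\le C\log R\le\sigma^{-C}$ for every screen.

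Without deletions in the cell we even have $t\le C\log W\le t_\theta-1$, by Lemma 3.2. If the whole list is deleted, then $G(x_i,\cdot)+a(\cdot-x_i)$ is harmonic in the square of radius $R$. The maximum principle then gives $t\ge t_\theta+1$.

By the Harnack inequality and the difference estimate [18, Sect. 6.3], a positive harmonic function on $U_i$ is constant on $F_i$ up to a relative error $O(1/W)$. We apply this to $G(x,y)+a(x-y)$ in each variable and obtain
$$A_i(\xi)=A_\theta(\xi)+st\Big(\sum\xi\Big)^2+O(t/W)\,|\xi|^2 .$$
The error is smaller than every power of $\sigma$. Lemma 3.2 now gives the definiteness of $A_i$ on neutral vectors. It also shows that $\xi_i-\xi_\theta(\cdot-x_i)$ and $f_i-s(t-t_\theta)$ are smaller than every power of $\sigma$.

The same estimate, applied to $G(\cdot,y)$, gives $\varphi_i(y)=G(x_i,y)(1+O(|\xi_i|/W))$. Applying it to $\varphi_j$ on $U_i$ gives the assertion on $J_{ij}$. □

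We now fix the parameters. Let $q\ge65/c_0+4$ be an integer and $\beta=1/(10q(q+1))$. Let $\theta<\theta_*$ be rational and so close to $\theta_*$ that the preceding lemmas hold, that $W>R_0$, and that $6q\alpha/c_0\le\sqrt\alpha$. Let $\rho$ be a power of 4 with $e^{-\alpha\ell}\le\rho\le5e^{-\alpha\ell}$.

**Lemma 4.3.** *Let $\ell$ be large, $N^2\le\rho^{-1/10}$ and $d_{ij}\ge q$ for $i\neq j$. One can compute a screen $B'$ with the following property. Given rational numbers $|f_i^*|\le\rho^{q-3}$, one can compute a screen $B''$ with*
$$|f_i(B'')-f_i^*|\le\rho^{q+4},\qquad|J_{ij}(B'')-J_{ij}(B')|\le\rho^{q+4}.$$
*The computing time is polynomial in $N$ and the length of the data.*

*Proof.* We have $A_i\xi_i=f_i\mathbf 1$ on $F_i$. For two screens $B,\tilde B$ it follows that $f_i(\tilde B)-f_i(B)=s\,\tilde\xi_i^T(\tilde G-G)\xi_i$. The resolvent identity gives

$$f_i(\tilde B)-f_i(B)=sv\Big(\sum_{B\setminus\tilde B}\varphi_i\tilde\varphi_i-\sum_{\tilde B\setminus B}\varphi_i\tilde\varphi_i\Big).\tag{4.3}$$

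Together with Lemmas 4.1 and 4.2 this yields three facts.

(a) Every deletion increases $f_i$.

(b) Deleting $y_{i,k}$ increases $f_i$ by an amount between $ce^{-13k}$ and $Ce^{-2c_0k}$.

(c) Deleting $y_{i,k+1}$ and $y_{i,k+2}$ increases $f_i$ by more than deleting $y_{i,k}$ does.

For (c) we have used (H) and $2\,(0.9\cdot0.99/1.01)^2>1$.

Choose an integer $k_1$ with $|k_1-5\alpha\ell/c_0|\le1$ and put $k_2=qk_1$. We treat each cell separately. In doing so we evaluate $f_i$, in exact arithmetic, for the screen that has no deletions in the other cells.

*First stage.* Delete nodes from the list as long as $f_i\le-\rho^{q-3}$ is preserved. By Lemma 4.2 this stops at some node $y_{i,1}$, which is kept. Then, for $k=2,\dots,k_1$, delete $y_{i,k}$ exactly when this preserves $f_i\le-\rho^{q-3}$. These deletions in all cells define $B'$.

*Second stage.* For $k=k_1+1,\dots,k_2$, delete $y_{i,k}$ exactly when this preserves $f_i\le f_i^*$. This defines $B''$.

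Let $\bar f\le f_i^*$ be the final value, and let $k\le k_2$ be the last index for which $y_{i,k}$ was kept. If $k\le k_1$, then (a), (c), and (b) applied to $y_{i,k+3}$ give
$$\bar f>-\rho^{q-3}+ce^{-13k_1}\ge-\rho^{q-3}+c\rho^{q-4}>f_i^*,$$
a contradiction. If $k_1<k\le k_2-2$, then (a) and (c) again give $\bar f>f_i^*$. Hence $k\ge k_2-1$, and (b) gives $f_i^*-\bar f\le C\rho^{10q}$.

By (4.3) and Lemma 4.1 (i), the deletions in the other cells change $f_i$ by at most $CN^2\rho^{2(1-\beta)q}$. This proves the first estimate.

For the second estimate we use
$$G''(x,x')-G'(x,x')=v\sum_{y\in B'\setminus B''}G''(x,y)\,G'(y,x').$$
Only nodes $y_{j,k}$ with $k>k_1$ occur, and $e^{-c_0k_1}\le C\rho^5$. By Lemma 4.1 the sum is at most $C\rho^5$ on $F_i\times F_i$, so that $|\xi_i''-\xi_i'|\le C\rho^5$. On $F_i\times F_j$ it is at most $C\rho^{5+(1-\beta)q}+CN^2\rho^{2(1-\beta)q}$, while $G'\le C\rho^{(1-\beta)q}$ there. Hence $J_{ij}$ changes by at most $\rho^{q+4}$. □

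## 5. Realization of arbitrary quadratic forms

A *grid form* is a quadratic form whose variables are indexed by a finite subset of $\mathbb Z^2$ and whose off-diagonal entries vanish except between adjacent points.

**Lemma 5.1.** *Given a symmetric $Q\in\mathbb Q^{\nu\times\nu}$ and a rational $\eta>0$, one can compute in polynomial time a grid form $\hat Q$, on a box of polynomial size, which is reducible to $\nu$ of its variables with reduced form within $\eta$ of $Q$.*

*Proof.* Consider
$$\Gamma\sum_i\sum_{j<\nu}(x_{i,j+1}-x_{ij})^2+\sum_{i,j}Q_{ij}x_{ij}x_{ji}$$
and reduce it to the variables $x_{ii}$. For the first term, Lemma 2.3 applies with $\lambda_0=\Gamma/\nu^2$ and the extension $x_{ij}=x_{ii}$. Hence the reduced form differs from $Q$ by at most $2\nu^3\|Q\|^2/\Gamma$, which is at most $\eta$ for large $\Gamma$.

The graph of this form has degree at most three. We draw it on the lattice as follows. Place the vertices on a horizontal line, reserve three adjacent columns for each vertex, and reserve one row for each edge. Each edge runs along its row between two reserved columns. Apart from common ends, edges then meet only in right-angled crossings. We dilate the drawing by the factor 3.

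Adding a term $(t-l)^2$, with a new variable $t$ and a linear form $l$ in the old variables, changes neither reducibility nor the reduced form. Adding $(t-x+by)^2$ cancels a term $2bxy$ and couples $t$ to $x$ and to $y$. By such subdivisions we put a variable on every lattice point of every edge, except at the crossings.

At a crossing, two terms $2bxy$ and $2b'x'y'$ join opposite neighbours. We put a variable $t$ on the crossing and add
$$(t-x+by-x'+b'y')^2 .$$
This cancels both terms and creates four couplings between diagonal neighbours. Each of them is removed by one subdivision, whose new variable is placed on the free corner of the surrounding $3\times3$ block. □

**Theorem 5.2.** *Let $\kappa>4$ be rational and let $\theta$ be fixed as in Section 4. Consider either the meshes $\mathcal T_N$, or the meshes $\mathcal T_N^r$ with a fixed large $r$. Given a symmetric $Q\in\mathbb Q^{\nu\times\nu}$ and a rational $\eta>0$, one can compute in polynomial time a number $N$, a set $\mathcal I$ as in Section 4, a set $T$ of $\nu$ nodes $p_i$ and a positive diagonal matrix $D$ with the following property. The form $\mathcal A$ on neutral vectors supported in $\mathcal I$ is reducible to $T$, and its reduced form satisfies*
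$$\|DSD-Q\|\le\eta .$$

*Proof.* Let $\hat Q$ be given by Lemma 5.1 with tolerance $\eta/2$. We take $\ell$ polynomially large in the input length. Then $N^2\le\rho^{-1/10}$, and the nonzero entries of $\hat Q$ have moduli between $\rho^{1/10}$ and $\rho^{-1/10}$. We put $\lambda=\rho^{q+2}$.

*Position of the islands.* Dilate the index set of $\hat Q$ by $q(q+1)\ell$ and translate it into the square. This gives the *main* centres. For each nonzero off-diagonal entry $\hat Q_{ab}$, place $m\in\{q-1,q\}$ equally spaced centres on the corresponding segment, where $(-1)^m=\operatorname{sign}\hat Q_{ab}$.

Consecutive centres on such a segment have distance $d\ell$, where $d\in\{q,q+1\}$ and $d(m+1)=q(q+1)$. All other pairs of centres have distance at least $\sqrt2\,q\ell$. By Lemmas 4.1 and 4.2, every screen satisfies

$$c\rho^d\le J_{ij}\le C\rho^{(1-\beta)d}\quad\text{for consecutive centres},\qquad0<J_{ij}\le\rho^{q+4}\quad\text{otherwise}.\tag{5.1}$$

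*Choice of the diagonal.* We define a matrix $S^*$ indexed by the centres. Its off-diagonal entries are $J_{ij}(B')$ for consecutive centres and zero otherwise. Its diagonal entries $f_i^*$ are chosen as follows.

On a segment with couplings $J_0,\dots,J_m$, give all intermediate centres but the first the value $\bar f=3\max_kJ_k$. Let $Y$ be the tridiagonal block of the intermediate centres, and let $Y'$ be the block without the first of them. Eliminating $Y$ produces the coupling $(-1)^mJ_0\cdots J_m/\det Y$ between the two main centres. This equals $\lambda\hat Q_{ab}$ if the first intermediate centre receives the value
$$J_1^2\,(Y'^{-1})_{11}+\frac{J_0\cdots J_m}{\lambda\,|\hat Q_{ab}|\det Y'}.$$

The eigenvalues of $Y'$ lie in $[\bar f/3,5\bar f/3]$. By (5.1) and the choice of $\beta$, the last fraction lies between $\rho^{2d-q-3/2}$ and $\rho^{2d-q-5/2}$. The chosen value therefore lies in $[\bar f,\rho^{q-3}]$. In particular, the rows of $S^*$ that belong to intermediate centres are diagonally dominant. So $Y\ge c\rho^{q+1}$, and the minimizing extension from the main centres has norm at most $C$.

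Finally, choose the values at the main centres so that the reduced form of $S^*$ has the diagonal entries $\lambda\hat Q_{aa}$. These values also have modulus at most $\rho^{q-3}$. Thus $S^*$ reduces exactly to $\lambda\hat Q$. We take the screen $B''$ of Lemma 4.3 for these $f_i^*$.

*Reduction to the nodes $p_i$.* Write
$$\mathbf A=\mathbf A_0+P,\qquad\mathbf A_0=\bigoplus_i\big(A_i-f_i\mathbf 1\mathbf 1^T\big).$$
For neutral $y$ on $F_i$ we have $A_i(t\xi_i+y)=t^2f_i+A_i(y)$. Hence $\mathbf A_0$ is positive semidefinite, and its kernel is spanned by the $\xi_i$. By Lemma 4.2, $\mathbf A_0\ge c$ on the vectors that vanish at all $p_i$. Moreover $\|P\|\le CN^2\rho^{q-3}$.

Lemma 2.3 shows that $\mathbf A$ is reducible to the nodes $p_i$. In the variables $\xi(p_i)/\xi_i(p_i)$ the reduced form has diagonal entries $f_i$ and off-diagonal entries $J_{ij}$, up to an error $CN^4\rho^{2q-6}$. By Lemma 4.3 and (5.1), it differs from $S^*$ by at most $\rho^{q+3}$ in norm.

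*Remaining reductions.* We apply Lemma 2.3 to eliminate the intermediate centres. The result is $\lambda(\hat Q+E)$ with $\|E\|\le C\rho$. We then eliminate the auxiliary variables of $\hat Q$. For this last step $\log(1/\lambda_0)$ and $\log\|X\|$ are polynomially bounded, because $\hat Q$ is a rational matrix of polynomial length. They do not depend on $\ell$. For polynomially large $\ell$ the result is therefore within $\lambda\eta$ of $\lambda Q$.

All numbers $\xi_i(p_i)$ have the same sign. Hence $D=\lambda^{-1/2}\operatorname{diag}(|\xi_i(p_i)|)_{p_i\in T}$ has the required property. □

## 6. Complexity results

### Choice of the previous time level

We write $u_h=-1+\omega z$ and $u_h^{n-1}=-1+\omega\zeta$. If $\omega>0$ is small, mass conservation keeps every feasible $u_h$ below 1. With $\omega w=h^2w_h/(\gamma\varepsilon)-\theta$ and $\omega\mu=-\theta\mu_h$, the system (1.1)–(1.3) becomes

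$$(K-\theta M)z=M(w+\mu),\qquad Kw=sM(\zeta-z),\qquad z,\mu\ge0,\qquad z^T\mu=0 .\tag{6.1}$$

The constraint $u_h^{n-1}\ge-1$ reads $\zeta\ge0$.

**Lemma 6.1.** *Let $\theta$ be as in Theorem 5.2, and let $r$ be large enough in terms of $\theta$ and $\kappa$. Let $Q$ be rational and symmetric with $Q(x)\ge2|x|^2$ for $x\ge0$, and let $b$ and $\eta\in(0,1]$ be rational. In polynomial time one can compute a datum with $|u_h^{n-1}|\le1$ on some mesh $\mathcal T_N^r$ and a matrix $\tilde Q$ with $\|\tilde Q-Q\|\le\eta$, such that an explicit affine map takes the solutions $u_h$ bijectively to the KKT points of*

$$\min_{x\ge0}\ \tfrac12\tilde Q(x)-b^Tx .\tag{6.2}$$

*Global minimizers correspond to global minimizers. The same holds on $\mathcal T_N$ if $u_h^{n-1}(o)$ may lie below $-1$ by a prescribed positive amount.*

*Proof.* Take $\mathcal I,T,D,S$ from Theorem 5.2 and put $\tilde Q=DSD$. The nodes outside $\mathcal I\cup\{o\}$ form a connected graph, because the nodes with an odd coordinate do, and the islands can be bypassed within the sets $U_i$.

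*Step 1. A multiplier.* Let $d(x)$ be the distance from $o'$ in this graph, and let $k$ be the weight of $oo'$. On the nodes of the square define
$$y=0\ \text{ on }\mathcal I,\qquad y(x)=10^{(N+1)^2-d(x)}\ \text{ off }\mathcal I\cup\{o\},\qquad y(o)=(1+5/k)\,Y,$$
where $Y=y(o')$. Every node outside $\mathcal I\cup\{o,o'\}$ has a neighbour with ten times its value. It follows that $K_\square y\le-1$ everywhere, with two exceptions: $K_\square y=0$ on the sets $F_i^\circ$, and $K_\square y(o)\le11Y$.

On $\mathcal T_N$ put $z_1=0$ and $\mu_1=y$. On $\mathcal T_N^r$ extend $y$ by zero and put
$$z_1=Z\delta_{o''},\qquad Z=\frac{60\,rY}\theta,\qquad\mu_1=y-\frac Z{2rM_o}\,\delta_o .$$
For large $r$ we have $\mu_1\ge1$ off $\mathcal I$, and $\mu_1=0$ on $\mathcal I$.

The vector $w_1=M^{-1}(K-\theta M)z_1-\mu_1$ equals $-y$ on the square, and $w_1(o'')=Z(3/r^2-\theta)$. On $\mathcal T_N^r$, with $r$ large, we obtain
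$$Kw_1(o)\ge-11Y+\frac{Z\theta/2-11Y}{2r}\ge1,\qquad(sMz_1+Kw_1)(o'')\ge Z\Big(\frac{sr}6-\frac\theta{2r}\Big)\ge1 .$$
Thus $sMz_1+Kw_1$ vanishes on the sets $F_i^\circ$ and is at least 1 elsewhere, except at the node $o$ of $\mathcal T_N$.

*Step 2. The datum.* Define $\bar z=1$ on $B$, $\bar z=z_F(\cdot-x_i)+\frac1{100}$ on $F_i\setminus T$, and $\bar z=0$ elsewhere. The absolute row sums of $L$ are less than 100, so Lemma 3.2 (ii) gives $L\bar z\ge0$ on each $F_i^\circ$.

Let $\bar b=tD^{-1}b$ on $T$ and $\bar b=0$ elsewhere, where $t>0$ is small and $|\bar b|\le1$. For large $\Gamma$ set
$$z_0=\bar z+\Gamma z_1,\qquad\mu_0=\Gamma\mu_1,\qquad w_0=M^{-1}(K-\theta M)z_0-\mu_0+\bar b,\qquad\zeta=z_0+(sM)^{-1}Kw_0 .$$
The nodes of $T$ are corners of rectangles, so $K\bar b=0$ on $F_i^\circ$. Hence $s\zeta=L\bar z\ge0$ there. At the other nodes, Step 1 gives $\zeta\ge0$ for large $\Gamma$, except at the node $o$ of $\mathcal T_N$. After $t$ and $\Gamma$ have been fixed, a small $\omega$ gives the required bounds on $u_h^{n-1}$.

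For $z=z_0+\xi$, the objective in (1.4) is, up to a positive factor and an additive constant,

$$\tfrac12\mathcal A(\xi)+(\mu_0-\bar b)^TM\xi .\tag{6.3}$$

*Step 3. Every solution vanishes off $\mathcal I$.* Let $(z,w,\mu)$ solve (6.1). We test the first order condition for (6.3) with the feasible point $z_0$. Since $\mu_0^TM\xi\ge0$, this gives

$$\mathcal A(\xi)\le\bar b^T\xi .\tag{6.4}$$

Let $I$ and $I_0\ge1$ be the masses of $z$ and $\bar z$ on the nodes of the square. On $\mathcal T_N$ they are equal. On $\mathcal T_N^r$ the flux through $oo''$ contributes $2rs(I-I_0)^2$ to $\mathcal A(\xi)$. Since $M_x\ge\frac16$, (6.4) implies
$$\Big(2rs-\frac{6\theta}r\Big)(I-I_0)^2-6\theta(I+I_0)^2\le I .$$
For large $r$ this forces $I\le2I_0$. In both cases $\xi$ is therefore bounded independently of $\Gamma$.

Now
$$K(w-w_0)=-sM\xi,\qquad M(\mu-\mu_0+\bar b)=(K-\theta M)\xi-M(w-w_0).$$
So the oscillation of $\mu-\mu_0$ is bounded independently of $\Gamma$. On $\mathcal I$ we have $\mu-\mu_0\ge0$. For large $\Gamma$ it follows that $\mu>0$, and hence $z=0$, off $\mathcal I$.

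*Step 4. Reduction to $T$.* The vector $\xi$ is neutral, supported in $\mathcal I$ and nonnegative on $T$. Since $\tilde Q(x)\ge|x|^2$ for $x\ge0$, (2.2) gives $\mathcal A(\xi)\ge c_1|\xi|^2$ for all such vectors, with some $c_1>0$. By (6.4) we get $|\xi|\le|\bar b|/c_1$.

For small $t$ we conclude that $z>0$ on $\mathcal I\setminus T$. Hence $\xi=tXDx$, where $X$ is the minimizing extension, and $x$ is a KKT point of (6.2).

Conversely, a KKT point of (6.2) satisfies $|x|\le|b|$. For small $t$, the vector $z=z_0+tXDx$ is then feasible and its multiplier is positive off $\mathcal I$. So it solves (6.1). The value of (6.3) at this point is $t^2$ times the objective in (6.2), which proves the assertion on minimizers.

All thresholds for $\Gamma$, $1/t$ and $1/\omega$ are bounded in terms of norms of rational matrices of polynomial length and of their inverses. These three numbers can therefore be chosen with polynomially many digits. □

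### Proof of Theorem 1.1

It remains to prove the hardness assertions in (iii), which imply those in (ii). The number $\theta_0$ in Lemma 3.1 can be arbitrarily small. For each choice there is a rational ratio $h/\varepsilon$ for which $\theta=h^2/(\gamma\varepsilon^2)$ is sufficiently close to $\theta_*$ from below.

Let $g(x)=\frac12x^THx+f^Tx$ be a rational quadratic polynomial on $[0,1]^\nu$, and let $Z\ge1+\|H\|+|f|$. For $\Gamma\ge4Z$ consider
$$\Phi(x,y)=g(x)+\tfrac\Gamma2|x+y-\mathbf 1|^2,\qquad x,y\ge0 .$$
On the orthant its Hessian form is at least $(\Gamma-Z)|(x,y)|^2$. We apply Lemma 6.1 with $\eta=1/\Gamma$.

Any solution of the time step yields a KKT point $(x,y)$ of the perturbed problem (6.2). Multiplying the KKT conditions by $(x,y)$ gives $|(x,y)|\le4\sqrt\nu$. So $(x,y)$ satisfies the KKT conditions of $\Phi$ up to an error $e=4\sqrt\nu/\Gamma$ in the gradient.

Put $\pi_i=\Gamma(x_i+y_i-1)$. The condition for $y_i$ gives $\pi_i\ge-e$, and it gives $\pi_i\le e$ if $x_i<1$. The condition for $x_i$ then yields
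$$\partial_ig(x)\le2e\ \text{ if }x_i>0,\qquad\partial_ig(x)\ge-2e\ \text{ if }x_i<1,\qquad\Gamma(x_i-1)\le|\partial_ig(x)|+e .$$
Hence $\bar x=\min(x,\mathbf 1)$ is a $\delta$-KKT point of $g$ with $\delta=O(\nu Z^2/\Gamma)$. We choose $\Gamma$ with polynomially many digits and apply Lemma 2.2. This produces an exact KKT point of $g$. By [12], computing a solution of the time step is CLS-hard.

If $u_h$ is a global minimizer, then $(x,y)$ minimizes (6.2). Comparing with the points $(x',\mathbf 1-x')$ for $x'\in[0,1]^\nu$ gives
$$g(\bar x)\le\min_{[0,1]^\nu}g+O(\nu^2Z^2/\Gamma).$$
For a graph with edge set $E$, take $g(x)=\sum_{ij\in E}x_ix_j-\sum_ix_i$. Its minimum is minus the independence number, and it is recovered by rounding $g(\bar x)$. Hence computing a global minimizer is NP-hard. □

### The primal-dual active set method

In [3], oscillations of the method (PDAS-II) were cured by increasing its parameter $c$ until no node could pass directly from one active set to the other. Beyond the convexity bound this does not always suffice. The following statement needs no complexity assumption.

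**Corollary 6.2.** *Let $\kappa>4$ be rational and $c_{\min}>0$. On some mesh $\mathcal T_N^r$, with $h/\varepsilon$ as in Theorem 1.1* (iii), *there is a datum with $|u_h^{n-1}|\le1$ for which (1.1)–(1.3) has exactly one solution, but the implicit version of* (PDAS-II) *cycles for every $c\ge c_{\min}$. The initial active set differs from the exact one in at most three nodes, and the upper active set stays empty.*

*Proof.* We use the example of Curtis, Han and Robinson [9],
$$Q=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad b=\begin{pmatrix}2\\1\\-3\end{pmatrix}.$$
The matrix is positive definite. The method produces the following iterates.

| inactive set | $x$ | $Qx-b$ | next inactive set |
|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | $(-2,-1,3)$ | $\{1,2\}$ |
| $\{1,2\}$ | $(13/11,-6/11,0)$ | $(0,0,-2/11)$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-1/3,0,-2/3)$ | $(0,2/3,0)$ | $\emptyset$ |

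All decisive signs are strict, so the cycle persists under small perturbations of $Q$. We multiply $Q$ and $b$ by a large constant and apply Lemma 6.1 with small $\eta$. Since $\tilde Q$ is positive definite, $u_h$ is unique. So are $w_h$ and $\mu_h$, because there are inactive nodes.

Start (PDAS-II) with the inactive set $\mathcal I\setminus T$. Its linear systems have the unique solutions $z_0+tXDx^k$, where $x^k$ are the iterates for $(\tilde Q,b)$. For small $t$ these vectors are positive on $\mathcal I\setminus T$, and their multipliers are positive off $\mathcal I$. For small $\omega$, no node satisfies $u_h+\mu_h/c>1$. Thus only the three nodes of $T$ change their status, and they follow the table. □

**Remark 6.3.** Theorem 1.1 is a worst-case statement about exact or highly accurate solutions. The constants in the construction are very large, and the hard data lie close to a pure phase. Nothing is claimed about typical data or about a fixed moderate tolerance. The additional triangle serves only as a reservoir of mass which makes $\zeta(o)\ge0$ possible. We have not proved hardness on the meshes $\mathcal T_N$ for data satisfying $|u_h^{n-1}|\le1$ at every node.
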